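\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage[margin=1.00in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cx}{\leq_{\mathrm{cx}}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\re}{\mathrm{Re}\,}

\begin{document}

\title{When do range-measured returns contain more information\\ than closing returns?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Range-based volatility models rest on the belief that daily highs and lows are more informative than closing prices. We examine this belief for driftless prices whose volatility is independent of the price noise. If the noise is Gaussian and the volatility is stationary and totally positive, the best volatility forecast from range-measured returns is at least as accurate as every forecast from closing returns, at all horizons and under all Bregman and quantile losses. Without total positivity the belief can fail completely: there are Brownian prices with stationary ergodic volatility for which closing returns attain an $R^2$ arbitrarily near one, while highs and lows attain an $R^2$ arbitrarily near zero. The cause is arithmetic. For Brownian prices with i.i.d.\ volatility having a power-law density of tail index $\alpha$, the worst-case Fisher efficiency of the range relative to the closing return is zero for $3\leq\alpha\leq4$, and positive for $\alpha\leq2$ and $\alpha>4$. It is positive throughout $2<\alpha<3$ if and only if the Riemann hypothesis holds. In the same setting range-measured returns, which also record the movement of the price level, have positive worst-case efficiency for every $\alpha$.
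\end{abstract}

\section{Introduction}
A closing return describes a trading day by two prices, however much the price has moved in between. For this reason daily highs and lows have long been used to measure and forecast volatility. Let $L_t$ and $H_t$ be the lowest and highest log prices of day $t$. Sun, Lian, Lu, Loveland and Blackhurst \cite{Sun19} proposed to replace the closing return $c_t$ by the range-measured return
\begin{equation}\label{def:r}
  r_t=[L_t-H_{t-1},\ H_t-L_{t-1}].
\end{equation}
The length of this interval is the sum of two consecutive ranges $D_t=H_t-L_t$, and its center records the change of the price level. Their Int-GARCH model is built on two premises: that $r_t$ is more informative than $c_t$, and that level and range should be used together. Their data mostly favor Int-GARCH over GARCH, with some exceptions, and they leave the theoretical comparison open. We study the two premises directly, by comparing the best inferences that each record allows. The difficulty is that $\{r_t\}$ and $\{c_t\}$ are not functions of each other, so results on nested information sets (\cite{Holzmann14}) do not apply.

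The existing theoretical case for ranges concerns the estimation of a constant, or locally constant, volatility (\cite{Parkinson80}, \cite{Garman80}, \cite{Christensen07}, \cite{Meilijson11}, \cite{Bollerslev24}). For forecasting there is numerical and empirical evidence in particular models (\cite{Alizadeh02}, \cite{Chou05}), and there is a filtering theory near a diffusion limit (\cite{Nelson94}). We know of no earlier theorem that orders the optimal forecasts from the two records over a nonparametric class of volatility processes, or that shows the order can be reversed when volatility is independent of the price noise.

Our results are of three kinds. All of them assume that prices have no drift and that volatility is independent of the price noise. First, we prove that ranges, and hence range-measured returns, dominate closing returns whenever the noise is Gaussian and the volatility is stationary and clusters in the sense of total positivity (Theorem \ref{thm:dom}). The result is exact and holds at every horizon. It covers standard one-factor, multi-factor, long-memory and rough log-normal models of daily volatility, and all three ranking criteria of \cite{Sun19}.

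Second, for Brownian prices and i.i.d.\ volatility with a power-law density, we determine when the range can miss features of the volatility distribution that closing returns detect (Theorem \ref{thm:range}). This happens for all tail indices in $[3,4]$, and for no others exactly when the Riemann hypothesis is true. We then show, unconditionally, that the level contained in $r_t$ removes this defect for every tail index (Theorem \ref{thm:level}).

Third, we show that the first premise is false for general stationary volatility. Closing returns can forecast almost perfectly while highs and lows are almost useless. There are also processes for which range-measured returns forecast almost perfectly while ranges alone are almost useless, which supports the second premise (Theorem \ref{thm:rev}).

Several ideas come from elsewhere. The comparison for a single day is Lehmann's argument \cite{Lehmann88}; see \cite{Ganuza10} for its relation to the dispersion of conditional means, and \cite{DiTillio21} for several signals about a scalar state. We observe that its hypothesis is supplied by the S-inequality of Lata{\l}a and Oleszkiewicz \cite{Latala99}, and we pass to time series by total positivity (\cite{Karlin80}). The link between convex order and forecast rankings is developed in \cite{Ehm16} and \cite{Kruger21}. The presence of the zeta function in the moments of the Brownian range is classical (\cite{Biane01}). That zeros of a Mellin transform can hide oscillations of a heavy tail is the theme of \cite{Jacobsen09}. The criterion for the Riemann hypothesis to which we reduce our problem appears, for a different operator, in \cite{Lapidus15}.

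Section \ref{sec:prelim} lists the known results that we use. Section \ref{sec:model} gives the price model and the dominance theorem. Section \ref{sec:tail} treats heavy tails, Section \ref{sec:rev} gives the counterexamples, and Section \ref{sec:conclude} concludes. The Appendix contains the proofs, followed by the lemmas they need.

\section{Preliminaries}\label{sec:prelim}
We write $N$ for a standard normal variable, $\varphi$ for its density, and $\varphi_s(x)=s^{-1}\varphi(x/s)$. For integrable variables, $X\cx X'$ means that $EX=EX'$ and $E(X-\theta)^+\leq E(X'-\theta)^+$ for all $\theta$. If $\psi$ is convex on an open interval containing the values of $X$, then
\begin{equation}\label{convex}
  E\psi(X)-\psi(EX)=\int\left\{E(X-\theta)^+-(EX-\theta)^+\right\}\psi''(d\theta).
\end{equation}

A density $\varrho$ with respect to a product of $\sigma$-finite measures on $\R$ is multivariate totally positive of order two (MTP$_2$) if $\varrho(x)\varrho(x')\leq\varrho(x\wedge x')\varrho(x\vee x')$ for all $x,x'$, with coordinatewise minima and maxima. Multiplication by nonnegative functions of single coordinates preserves this property. The Holley--Preston inequality (see \cite{Karlin80}) states that if two probability densities satisfy $\varrho_1(x)\varrho_2(x')\leq\varrho_1(x\wedge x')\varrho_2(x\vee x')$, then $\int\phi\varrho_1\leq\int\phi\varrho_2$ for all bounded nondecreasing $\phi$. It follows that, under an MTP$_2$ density, $E[\phi(X)|X_i=s]$ is nondecreasing on the set of $s$ where the density of $X_i$ is positive and finite.

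Let $Q$ be a continuous seminorm of a centered Gaussian vector in a separable Banach space, with $P(Q=0)=0$. Its distribution function is positive and log-concave on $(0,\infty)$, so $Q$ has a density $f_Q$. The S-inequality (\cite{Latala99}) states that if $P(Q>d)=P(|N|>c)$, then
\begin{equation}\label{S}
  P(uQ>d)\geq P(u|N|>c)\ \text{ for } u\geq1,\qquad
  P(uQ>d)\leq P(u|N|>c)\ \text{ for } 0<u\leq1.
\end{equation}

Let $W$ be a standard Brownian motion on $[0,1]$. For $l<0<h$ and $l<c<h$, the method of images gives
\begin{equation}\label{images}
  P\left(l<\min sW,\ \max sW<h,\ sW(1)\in dc\right)
  =\sum_{k\in\mathbb Z}\left\{\varphi_s(c+2k(h-l))-\varphi_s(c-2l+2k(h-l))\right\}dc.
\end{equation}
The range $Q=\max W-\min W$ has density $8\sum_{k\geq1}(-1)^{k-1}k^2\varphi(kx)$ (\cite{Feller51}). It exceeds the absolute increments over both halves of $[0,1]$, so $P(Q\leq x)=O(x^2)$. Termwise integration for $\re s>2$ and analytic continuation give
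\begin{equation}\label{mellin}
  EQ^s=4\eta(s-1)\,E|N|^s,\quad \re s>-1,\qquad\text{where }\ \eta(s)=(1-2^{1-s})\zeta(s).
\end{equation}
The factor $E|N|^s=2^{s/2}\pi^{-1/2}\Gamma((s+1)/2)$ never vanishes. Put $\mathcal Mu(s)=\int_0^\infty x^su(x)dx$. If $x^bu(x)$ is integrable, Plancherel's theorem reads
\begin{equation}\label{planch}
  \int_0^\infty |u(x)|^2x^{2b+1}dx=\frac1{2\pi}\int_\R|\mathcal Mu(b+i\omega)|^2d\omega .
\end{equation}

Finally, we need four facts about the Riemann zeta function (\cite{Titchmarsh86}, Chapters II--IV, X, XI and XIV). In each, $x$ is fixed and asymptotics refer to $|\omega|\to\infty$.
\begin{itemize}
\item[(Z1)] If $x>1$, then $|\zeta(x+i\omega)|\geq1/\zeta(x)$. Also $1/\zeta(1+i\omega)=O(\log^7|\omega|)$.
\item[(Z2)] $\zeta(s)=\chi(s)\zeta(1-s)$ with $|\chi(x+i\omega)|\sim(|\omega|/2\pi)^{1/2-x}$. The zeros other than $-2,-4,\dots$ lie in $0<\re s<1$. They are symmetric about the line $\re s=1/2$, which contains some of them.
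\item[(Z3)] (Bohr and Courant) If $1/2<x<1$, the values $\zeta(x+i\omega)$, $\omega\in\R$, are dense in $\mathbb C$.
\item[(Z4)] (Littlewood) Under the Riemann hypothesis, $1/\zeta(x+i\omega)=O(|\omega|^\epsilon)$ for $x>1/2$ and $\epsilon>0$.
\end{itemize}

\section{Dominance under Volatility Clustering}\label{sec:model}
\subsection{Model specification}
The log price at time $s$ of day $t$ is
\begin{equation}\label{model}
  y_t(s)=y_{t-1}(1)+\sigma_tW_t(s),\qquad s\in[0,1],\ t\in\mathbb Z.
\end{equation}
The volatilities $\sigma_t$ are positive, and the $W_t$ are i.i.d.\ and independent of $\{\sigma_t\}$. We use two versions of (\ref{model}).

In the \emph{Brownian model}, $W_t$ is a standard Brownian motion and $L_t,H_t$ are the extremes of $y_t$ over $[0,1]$. Highs, lows and closes do not depend on the intraday clock. So this model also describes them when volatility varies within the day, with $\sigma_t^2$ the daily integrated variance.

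In the more general \emph{Gaussian model}, $W_t$ is any continuous centered Gaussian process with $\Var\,W_t(1)=1$. The extremes are taken over a fixed compact subset of $[0,1]$ on which $W_t$ is not almost surely constant. This allows discrete observation times, intraday seasonality, and an overnight return proportional to $\sigma_t$.

In both models $c_t=\sigma_tW_t(1)$ and $D_t=\sigma_tQ_t$, where the range $Q_t$ of $W_t$ is a seminorm as in (\ref{S}). Let $\F^c_T$, $\F^D_T$ and $\F^r_T$ be the completed $\sigma$-fields generated by $c_t$, $D_t$ and $r_t$, respectively, for $t\leq T$. When $\{\sigma_t\}$ is strictly stationary, $\F^r_T$ contains all differences among the highs and lows up to day $T$ (Lemma \ref{lem:recover}). In particular $\F^D_T\subset\F^r_T$.

\begin{definition}
The volatility is totally positive if, for every finite block of consecutive days, the vector of the $\sigma_t$ has an MTP$_2$ density.
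\end{definition}

This is a strong form of clustering: the volatilities of any two days in a block are positively dependent given those of the other days. The following sufficient conditions are of a standard kind, and we prove them for completeness.

\begin{proposition}\label{prop:ex}
The volatility is totally positive in each of the following cases.\\
(i) It is a stationary Markov chain with a transition density satisfying $k(x,y)k(x',y')\geq k(x,y')k(x',y)$ for $x<x'$ and $y<y'$.\\
(ii) $\{\log\sigma_t\}$ is stationary Gaussian with autocovariance $\gamma(j)=\int_{[0,1)}x^{|j|}\nu(dx)$, for a finite nonzero measure $\nu$.
\end{proposition}

Case (i) includes two-regime switching with nonnegative autocorrelation. Case (ii) includes sums of independent AR(1) factors with nonnegative coefficients and ARFIMA$(0,d,0)$ with $0<d<1/2$. It also includes the completely monotone autocorrelations $\exp(-|aj|^{2H})$ and $(1+|aj|^{2H})^{-b}$, $0<H\leq1/2$, of rough volatility models.

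\subsection{Volatility forecasting}
\begin{definition}
A monotone target at time $T$ is an integrable variable $Y=F(\sigma_{t_1},\dots,\sigma_{t_m},\xi)$, where $F$ is nondecreasing in its first $m$ arguments and $\xi$ is independent of $(\{\sigma_t\}_{t\in\mathbb Z},\{W_t\}_{t\leq T})$.
\end{definition}
Examples are $\sigma_{T+l}^2$, the cumulative variance $\sigma_{T+1}^2+\dots+\sigma_{T+l}^2$, the absolute return $|c_{T+l}|$, and the realized variance of day $T+l$ in (\ref{model}), for any $l\geq1$.

\begin{theorem}\label{thm:dom}
Consider the Gaussian model with totally positive volatility, and let $Y$ be a monotone target at time $T$.\\
(i) For every finite or infinite set $I$ of days not later than $T$,
\[
  E[Y|c_t,\,t\in I]\cx E[Y|D_t,\,t\in I].
\]
(ii) If the volatility is also strictly stationary, then
\[
  E[Y|\F_T^c]\cx E[Y|\F_T^D]\cx E[Y|\F_T^r].
\]
(iii) In the Brownian model, suppose that $E[Y|\F^c_T]\neq E[Y|\F^c_{T-1}]$ with positive probability. Then $E\psi(E[Y|\F^c_T])<E\psi(E[Y|\F^D_T])$ for every $\psi$ that is strictly convex on an open interval containing the values of $Y$ and has $E|\psi(Y)|<\infty$.
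\end{theorem}

The condition in (iii) says only that the latest closing return is of some use for the forecast. For a loss function $\ell$, let $\mathcal L(\G)$ be the infimum of $E\ell(a,Y)$ over all $\G$-measurable forecasts $a$.

\begin{corollary}\label{cor:loss}
Under the assumptions of Theorem \ref{thm:dom}(ii), $\mathcal L(\F^r_T)\leq\mathcal L(\F^D_T)\leq\mathcal L(\F^c_T)$ for:\\
(a) every Bregman loss $\psi(y)-\psi(a)-\psi'(a)(y-a)$, with $\psi$ convex and $E|\psi(Y)|<\infty$;\\
(b) every quantile loss $(1\{y\leq a\}-\tau)(a-y)$, $0<\tau<1$;\\
(c) the HMSE loss $(y/a-1)^2$, when $Y=\sigma_{T+l}^2\xi$ with $\xi>0$ and $EY^2<\infty$.
\end{corollary}

The losses in (a) are the robust losses of \cite{Patton11}. They include QLIKE and the squared error, and the latter determines the best population $R^2$ in the Mincer--Zarnowitz regression. Every GARCH-type forecast based on closing returns is $\F^c_T$-measurable, even with estimated parameters. Under these assumptions, therefore, none of them improves on the best forecast from range-measured returns.

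\begin{remark}
The independence of volatility and noise cannot simply be dropped. If the closing returns follow an ARCH(1) model and the price is Brownian within each day, then $\sigma_{T+1}$ is a function of $c_T$ but not of the highs and lows.
\end{remark}

\section{Efficiency under Heavy Tails}\label{sec:tail}
Theorem \ref{thm:dom} concerns monotone features of volatility. To compare the records on all features of its distribution, we use Fisher information. In this section we take the Brownian model and assume, for some $\alpha>0$:
\begin{itemize}
\item[$(T_\alpha)$] The $\sigma_t$ are i.i.d.\ with density $p_\sigma$ and $E\sigma_t^{-2}<\infty$. The function $(1+x)^{\alpha+1}p_\sigma(x)$ is bounded and has a limit $C_\sigma>0$ as $x\to\infty$.
\end{itemize}
Examples are Pareto volatility and $\sigma_t^2\sim\alpha/\chi^2_\alpha$. The latter gives Student $t_\alpha$ closing returns.

Let $f$ be bounded with $Ef(\sigma_0)=0$, and consider the family of volatility densities $(1+\theta f)p_\sigma$. The Fisher informations per day at $\theta=0$ in the three records are
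\begin{gather*}
  I_c(f)=E\left\{E[f(\sigma_0)|c_0]^2\right\},\qquad I_D(f)=E\left\{E[f(\sigma_0)|D_0]^2\right\},\\
  I_r(f)=\liminf_{n\to\infty}\frac1nE\Big\{E\Big[\sum_{t=0}^nf(\sigma_t)\Big|D_0,r_1,\dots,r_n\Big]^2\Big\}.
\end{gather*}
With the starting value $D_0$, the last record is equivalent to the highs and lows of days $0,\dots,n$ up to a common shift. Hence $I_r\geq I_D$. The worst-case efficiencies relative to closing returns are
\[
  \kappa_D=\inf_f\frac{I_D(f)}{I_c(f)},\qquad \kappa_r=\inf_f\frac{I_r(f)}{I_c(f)},
\]
where the infima are over all such $f$ with $I_c(f)>0$.

\subsection{The range alone}
Define $\iota(x)=\inf_{\omega\in\R}|\eta(x+i\omega)|$.

\begin{theorem}\label{thm:range}
Consider the Brownian model under $(T_\alpha)$. Then
\begin{equation}\label{upper}
  \kappa_D\leq\frac{4\,\iota(\alpha/2-1)^2}{\eta(\alpha-1)},
\end{equation}
and $\kappa_D>0$ if and only if $\iota(\alpha/2-1)>0$. Consequently:\\
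(i) $\kappa_D=0$ for $3\leq\alpha\leq4$;\\
(ii) $\kappa_D>0$ for $0<\alpha\leq2$ and for $\alpha>4$;\\
(iii) $\kappa_D>0$ for every $\alpha\in(2,3)$ if and only if the Riemann hypothesis holds.
\end{theorem}

For a constant volatility, one range is worth about five closing returns (\cite{Parkinson80}). In case (i) there is no guaranteed exchange rate at all. The interval $[3,4]$ lies in the middle of the tail indices usually reported for asset returns (\cite{Cont01}). The proof identifies what is lost. For $\alpha=4$, it is a ripple $x^{-3}\cos(2\pi\log_2x)$ in the volatility density, spread over a long stretch of the tail.

\begin{remark}
Littlewood's proof of (Z4) applies in any zero-free half-plane $\re s>\Theta$, and then gives $\kappa_D>0$ for $\alpha<4-2\Theta$. The value $\Theta=7/8$ announced in the preprint \cite{OpenAI26} would extend (ii) to $\alpha<9/4$. We do not use this.
\end{remark}

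\subsection{Level and range together}
\begin{theorem}\label{thm:level}
Consider the Brownian model under $(T_\alpha)$, for any $\alpha>0$. Then $\kappa_r>0$.
\end{theorem}

For $3\leq\alpha\leq4$, the two theorems give $\sup_fI_r(f)/I_D(f)=\infty$. Thus the level can matter by an unbounded factor even without a leverage effect. The proof uses days with a large range whose low is only slightly below the highs of both neighboring days. Such days can be recognized from the endpoints of $r_t$ and $r_{t+1}$. Restricting attention to them moves the relevant argument of the zeta function from $\alpha/2-1$ to $(\alpha+1)/2$, which is to the right of the critical strip when $\alpha>1$.

\section{Forecasting without Total Positivity}\label{sec:rev}
The loss of information in Theorem \ref{thm:range} can be accumulated over many days. Let
\[
  R^2(\G)=\frac{\Var\left(E[\sigma_{T+1}^2|\G]\right)}{\Var(\sigma_{T+1}^2)}.
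\]
This is the largest squared correlation between tomorrow's variance and any $\G$-measurable forecast.

\begin{theorem}\label{thm:rev}
Let $0<\epsilon<1$. Each of the following holds in the Brownian model for some strictly stationary ergodic volatility process with finitely many values.\\
(i) $R^2(\F^c_T)>1-\epsilon$ and $R^2(\F^r_T)<\epsilon$.\\
(ii) $R^2(\F^r_T)>1-\epsilon$ and $R^2(\F^D_T)<\epsilon$.
\end{theorem}

In (i) the price is continuous and the highs and lows are observed without error. The forecaster who uses them knows the true model and has the infinite past. The failure is therefore a property of the data, and no choice of an interval-valued model can repair it. The processes are constructed for the purpose and are not offered as realistic. They show that Theorem \ref{thm:dom} needs an assumption beyond stationarity, ergodicity and boundedness.

\section{Conclusion}\label{sec:conclude}
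For driftless Gaussian price noise and independent, stationary, totally positive volatility, range-measured returns are at least as good as closing returns for forecasting volatility. For general stationary volatility this is false, and in the Brownian model its failure can be traced to the factor $\eta(s-1)$ in the moments of the range. Under $(T_\alpha)$, keeping the level together with the range restores a positive worst-case efficiency.

These results compare what the records allow, and they do not rank particular fitted recursions such as GARCH and Int-GARCH. We have not determined the value of $\kappa_r$, which may depend on the volatility law and is not claimed to exceed one. The comparison under a leverage effect also remains open.

\section{Appendix}
\subsection{Proof of Theorem \ref{thm:dom}}
\begin{proof}
(i) The truncation $(-n)\vee Y\wedge n$ is again a monotone target. By $L^1$ approximation and martingale convergence, we may assume that $Y$ is bounded and $I$ is finite. We replace closing returns by ranges one day at a time.

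Fix $t\in I$, and let $Z$ consist of one observation, either $c_u$ or $D_u$, for each other day $u\in I$. Take a block of days containing $I$ and $t_1,\dots,t_m$. The conditional density of its volatilities given $Z=z$ is an MTP$_2$ density multiplied by functions of single coordinates, so it is MTP$_2$. Moreover $E[Y|\{\sigma_u\},Z]$ is a bounded nondecreasing function of the volatilities in the block. By the Holley--Preston inequality,
\[
  m_z(s)=E[Y|Z=z,\sigma_t=s]
\]
is nondecreasing in $s$ on a set carrying the conditional law of $\sigma_t$. Since $W_t$ is independent of $(Y,Z,\sigma_t)$, we have $E[Y|Z,c_t]=E[m_Z(\sigma_t)|Z,c_t]$, and likewise with $D_t$. Lemma \ref{lem:day}, applied to $m_z-\theta$ conditionally on $Z=z$, gives
\begin{equation}\label{swap}
  E\left(E[Y|Z,c_t]-\theta\right)^+\leq E\left(E[Y|Z,D_t]-\theta\right)^+,\qquad\theta\in\R.
\end{equation}
Applying (\ref{swap}) to each $t\in I$ in turn proves (i).

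(ii) This follows from (i), Lemma \ref{lem:recover} and Jensen's inequality.

(iii) Now let $Z=(c_u)_{u<T}$. The variable $E[Y|Z,\sigma_T]$ is the $L^1$ limit of the versions with truncated $Y$ and finitely many $c_u$, and so it is their almost sure limit along a subsequence. Hence, for almost every $z$, it is again nondecreasing in $\sigma_T$ on a set carrying the conditional law. So Lemma \ref{lem:day} applies conditionally on $Z$.

By assumption, the conditional law of $E[Y|Z,c_T]$ given $Z$ is nondegenerate with positive probability. Thus there is a rational $\theta$ such that, with positive probability, this law charges both $(-\infty,\theta)$ and $(\theta,\infty)$. The strict part of Lemma \ref{lem:day} makes (\ref{swap}), with $t=T$, strict at this $\theta$. By continuity it is strict on an interval. Replacing the remaining closing returns as in (i) gives $E[Y|Z,D_T]\cx E[Y|\F^D_T]$. The claim follows from (\ref{convex}), because $\psi''$ charges every open interval in its domain.
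\end{proof}

\subsection{Proof of Theorem \ref{thm:range}}
In this proof and the next, $A\lesssim B$ means $A\leq CB$ with $C$ independent of $f$. Write $\sigma=\sigma_0$, let $p$ and $q$ be the densities of $c_0$ and $D_0$, and put
\[
  g(x)=E[f(\sigma)\varphi_\sigma(x)],\qquad h(x)=E[f(\sigma)\sigma^{-1}f_Q(x/\sigma)].
\]
The function $g$ is even. By Lemma \ref{lem:dens},
\begin{equation}\label{infos}
  I_c(f)=2\int_0^\infty\frac{g^2}{p}\lesssim\int_0^\infty g^2(1+x^{\alpha+1})dx,\qquad
  \int_0^\infty h^2(1+x^{\alpha+1})dx\lesssim\int_0^\infty\frac{h^2}{q}=I_D(f).
\end{equation}

\begin{proof}
\emph{Step 1: the function $\iota$.} For $x>1$, (Z1) gives $\iota(x)\geq(1-2^{1-x})/\zeta(x)>0$. For $1/2\leq x\leq1$ we have $\iota(x)=0$. This follows from (Z2) at $x=1/2$, from (Z3) for $1/2<x<1$, and from $\eta(1+2\pi i/\log2)=0$ at $x=1$.

For $-2<x<1/2$, the factor $|1-2^{1-x-i\omega}|$ is at least $2^{1-x}-1>0$. Suppose that $x\leq0$ or that the Riemann hypothesis holds. Then $\zeta$ has no zero with real part $x$, and $|\zeta(x+i\omega)|\to\infty$ by (Z2) together with (Z1) or (Z4). So $\iota(x)>0$. If the hypothesis fails, (Z2) gives a zero with real part $x\in(0,1/2)$, and $\iota(x)=0$ there. Thus (i)--(iii) follow from the first assertion of the theorem, with $x=\alpha/2-1$.

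\emph{Step 2: the lower bound.} For $-1<\re s<\alpha$, Fubini's theorem gives $2\mathcal Mg(s)=E[f(\sigma)\sigma^s]E|N|^s$ and $\mathcal Mh(s)=E[f(\sigma)\sigma^s]EQ^s$. By (\ref{mellin}), $\mathcal Mh(s)=8\eta(s-1)\mathcal Mg(s)$. Then (\ref{planch}) yields
\[
  \int_0^\infty h^2x^{2b+1}dx\geq64\,\iota(b-1)^2\int_0^\infty g^2x^{2b+1}dx,\qquad b=-\tfrac12,\ \tfrac\alpha2.
\]
Since $\iota(-3/2)>0$, the first choice of $b$ gives, for every $\alpha$,
\begin{equation}\label{L2}
  \int_0^\infty g^2dx\lesssim I_D(f).
\end{equation}
If $\iota(\alpha/2-1)>0$, the second choice, (\ref{L2}) and (\ref{infos}) give $I_c(f)\lesssim I_D(f)$. That is, $\kappa_D>0$.

\emph{Step 3: the upper bound.} Let $v\not\equiv0$ be real and continuous, with support in $[a_1,a_2]\subset(0,\infty)$. For large $M$, the function
\[
  f_M(x)=M^{-\alpha/2-1}v(x/M)/p_\sigma(x),
\]
taken to be zero outside $[Ma_1,Ma_2]$, is bounded. As $M\to\infty$, $Ef_M(\sigma)^2$ stays bounded and $Ef_M(\sigma)=M^{-\alpha/2}\int v\to0$. Centering $f_M$ therefore does not change the limits below.

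Let $X$ be $|N|$ or $Q$, independent of $\sigma$ and with density $f_X$. Let $q_X$ be the density of $\sigma X$, and put $v_X(y)=\int v(s)s^{-1}f_X(y/s)ds$. A change of variables gives
\[
  E\left\{E[f_M(\sigma)|\sigma X]^2\right\}=\int_0^\infty\frac{v_X(y)^2}{M^{\alpha+1}q_X(My)}dy.
\]
Fix $y_0>0$. By Lemma \ref{lem:dens}, $(My)^{\alpha+1}q_X(My)\to C_\sigma EX^\alpha$ uniformly for $y\geq y_0$. By Jensen's inequality, the integral over $y<y_0$ is at most
\[
  E[f_M(\sigma)^2;\ \sigma X<My_0]\leq Ef_M(\sigma)^2\,P(X<y_0/a_1).
\]
Let $M\to\infty$ and then $y_0\to0$, and use (\ref{planch}). We obtain
\[
  \lim_{M\to\infty}E\left\{E[f_M(\sigma)|\sigma X]^2\right\}
  =\frac1{2\pi C_\sigma EX^\alpha}\int_\R|\mathcal Mv(\alpha/2+i\omega)|^2\,|EX^{\alpha/2+i\omega}|^2d\omega.
\]
So $\kappa_D$ is at most the ratio of this limit for $X=Q$ to this limit for $X=|N|$.

Fix $\omega_0\in\R$ and a real nonzero $\phi\in C_c^\infty(\R)$, and take $v(y)=y^{-\alpha/2-1}\phi(n^{-1}\log y)\cos(\omega_0\log y)$. As $n\to\infty$, the probability measure proportional to $|\mathcal Mv(\alpha/2+i\omega)|^2d\omega$ concentrates at $\pm\omega_0$. The function $|EX^{\alpha/2+i\omega}|^2$ is bounded, continuous and even in $\omega$. Hence, by (\ref{mellin}),
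\[
  \kappa_D\leq\frac{E|N|^\alpha}{EQ^\alpha}\,|4\eta(\alpha/2-1+i\omega_0)|^2=\frac{4|\eta(\alpha/2-1+i\omega_0)|^2}{\eta(\alpha-1)}.
\]
Taking the infimum over $\omega_0$ proves (\ref{upper}).
\end{proof}

\subsection{Proof of Theorem \ref{thm:level}}
\begin{proof}
Since $I_r\geq I_D$, Theorem \ref{thm:range} covers $\alpha\leq2$. Let $\alpha>2$, and put $J=I_r(f)^{1/2}$ and $f_t=f(\sigma_t)$. By (\ref{infos}) and (\ref{L2}), it suffices to prove
\begin{equation}\label{goal}
  \int_4^\infty g(x)^2x^{\alpha+1}dx\lesssim J^2.
\end{equation}
We bound separately a smoothed version $g*\rho$ and the remainder $g-g*\rho$.

\emph{Step 1: an information inequality.} Let $U_t$ be a fixed bounded function of $(D_t,r_t,r_{t+1})$. It depends only on the price increments within days $t-1,t,t+1$. So $\sum_{t=1}^{n-1}U_t$ has variance at most $5nEU_0^2$, and its covariance with $\sum_{t=0}^nf_t$ is $(n-1)E[U_0(f_{-1}+f_0+f_1)]$. It is also a function of $(D_0,r_1,\dots,r_n)$. The Cauchy--Schwarz inequality therefore gives
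\begin{equation}\label{CR}
  |E[U_0(f_{-1}+f_0+f_1)]|\leq\sqrt5\,J\,(EU_0^2)^{1/2}.
\end{equation}

\emph{Step 2: the smoothed part.} Let $p_+=2p1_{(0,\infty)}$ and $g_+=2g1_{(0,\infty)}$. Given $\sigma_t$, the distance from the open or the close of day $t$ to its high or its low is distributed as $\sigma_t|N|$. Each such distance thus has density $p_+$, and signed density $g_+$ when weighted by $f_t$.

The upper endpoint $H_0-L_{-1}$ of $r_0$ is the sum of two such distances, from days $0$ and $-1$. Apply (\ref{CR}) to $U_0=u(H_0-L_{-1})$. Since $p_+*p_+(x)\lesssim(1+x)^{-\alpha-1}$ for $x>0$, we get
\[
  \Big|\int u\,(g_+*p_+)\Big|\lesssim J\Big(\int_0^\infty u^2(1+x)^{-\alpha-1}dx\Big)^{1/2}
\]
uniformly over bounded $u$. By duality $\|g_+*p_+\|_*\lesssim J$, where $\|F\|_*^2=\int_\R F^2(1+|x|)^{\alpha+1}dx$.

Let $\mathcal B$ be the convolution algebra $L^1(\R,(1+|x|)^{(\alpha+1)/2}dx)$ with the unit $\delta_0$ adjoined. Its elements act boundedly for $\|\cdot\|_*$, by Young's inequality. By the weighted form of Wiener's lemma (\cite{Gelfand64}), an element of $\mathcal B$ is invertible if its coefficient of $\delta_0$ is nonzero and its Fourier transform has no real zero. Consider, with the derivative taken in the sense of distributions,
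\[
  \Lambda=p_++p_+'=2p(0)\delta_0+2(p+p')1_{(0,\infty)}.
\]
It belongs to $\mathcal B$ by Lemma \ref{lem:dens}, since $\alpha>1$. Its Fourier transform is $(1+i\omega)\hat p_+(\omega)$, and $\re\hat p_+(\omega)=Ee^{-\sigma^2\omega^2/2}>0$. So $\Lambda$ is invertible. For any fixed $\rho\in C_c^\infty(\R)$ we have $g_+*\rho=(g_+*p_+)*(\rho+\rho')*\Lambda^{-1}$, and hence
\begin{equation}\label{low}
  \|g_+*\rho\|_*\lesssim J.
\end{equation}

\emph{Step 3: days that open and close near their low.} Put $X_1=y_{-1}(1)-L_0$ and $X_2=y_0(1)-L_0$. Apply $-\partial_l\partial_h$ to (\ref{images}) and set $x=2(h-l)$, $y=-l$, $z=c-l$. This shows that, given $\sigma_0=s$, the density of $(2D_0,X_1,X_2)$ on $0<y,z<x/2$ is
\[
  2\sum_{k\in\mathbb Z}\left\{k^2\varphi_s''(kx+z-y)-k(k+1)\varphi_s''(kx+y+z)\right\}.
\]
Pairing $k$ with $-k$, we can write it as
\begin{equation}\label{triple}
  2\sum_{k\geq1}\left\{k^2(\mathsf S_{y,z}\varphi_s'')(kx)-k(\mathsf T_{y,z}\varphi_s'')(kx)\right\},
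\end{equation}
where
\begin{align*}
  \mathsf S_{y,z}F(x)&=F(x+y-z)+F(x-y+z)-F(x+y+z)-F(x-y-z),\\
  \mathsf T_{y,z}F(x)&=F(x+y+z)-F(x-y-z).
\end{align*}
For $x\geq4$ and $y,z\in[0,1]$, write these differences of $\varphi_\sigma''$ as integrals of $\varphi_\sigma'''$ over subintervals of $[x-2,x+2]$. Lemma \ref{lem:dens} then gives
\begin{equation}\label{decay}
  E|\mathsf S_{y,z}\varphi_\sigma''(x)|+E|\mathsf T_{y,z}\varphi_\sigma''(x)|\lesssim x^{-\alpha-4}.
\end{equation}
This justifies termwise integration of (\ref{triple}). It also shows that, for bounded $u$ supported in $[4,\infty)$,
\begin{equation}\label{rare}
  E[u(2D_0)^2;\ X_1\leq1,X_2\leq1]\lesssim\int_4^\infty u^2x^{-\alpha-4}dx.
\end{equation}

Fix a smooth function $w$ on $[0,\infty)^2$ that vanishes when $\max(y,z)\geq3/4$. Constants may now depend on $w$. Take $\Psi$ from Lemma \ref{lem:volterra}, and let
\[
  U_0=u(2D_0)\,\Psi(H_{-1}-L_0,\ H_1-L_0).
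\]
This is a function of $(D_0,r_0,r_1)$. The arguments of $\Psi$ are $X_1+\xi_1$ and $X_2+\xi_2$, where $\xi_1=H_{-1}-y_{-1}(1)$ and $\xi_2=H_1-y_0(1)$. These two variables have density $p_+$ and are independent of each other and of day $0$. Thus $U_0=0$ unless $X_1,X_2\leq1$, and
\[
  E[U_0f_0]=E[f_0\,u(2D_0)w(X_1,X_2)]=2\int_4^\infty u(x)\sum_{k\geq1}\left\{k^2S_w(kx)-kT_w(kx)\right\}dx,
\]
where $S_w=\iint w\,\mathsf S_{y,z}g''\,dydz$ and $T_w=\iint w\,\mathsf T_{y,z}g''\,dydz$. For the neighboring days, integrating first over $\xi_1$ or $\xi_2$ gives
\[
  |E[U_0f_{\pm1}]|\leq\|\Psi\|_\infty\Big(\int_0^1|g_+|\Big)E[\,|u(2D_0)|;\ X_1\leq1,X_2\leq1],
\]
and $\int_0^1|g_+|\lesssim J$ by (\ref{L2}). Now (\ref{CR}), (\ref{rare}) and duality yield
\begin{equation}\label{series}
  \Big\|\sum_{k\geq1}k^2\mathsf D_kS_w-\sum_{k\geq1}k\mathsf D_kT_w\Big\|\lesssim J,
\end{equation}
where $\mathsf D_kF(x)=F(kx)$ and $\|\cdot\|$ is the norm of $\mathcal H=L^2([4,\infty),x^{\alpha+4}dx)$. Both $S_w$ and $T_w$ lie in $\mathcal H$, by (\ref{decay}) and the boundedness of $f$.

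On $\mathcal H$ we have $\mathsf D_j\mathsf D_k=\mathsf D_{jk}$ and $\|\mathsf D_k\|\leq k^{-(\alpha+5)/2}$. Hence $\sum k^2\|\mathsf D_k\|\leq\zeta((\alpha+1)/2)<\infty$. It follows that $\sum k^2\mathsf D_k$ has the bounded inverse $\sum\mu(k)k^2\mathsf D_k$, where $\mu$ is the M\"obius function. So (\ref{series}) implies
\begin{equation}\label{key}
  \|S_w\|\lesssim J+\|T_w\|.
\end{equation}

\emph{Step 4: two choices of $w$.} Let $a\in C_c^\infty(-\frac12,\frac12)$ be even with $\int a=0$, and let $b_0\in C_c^\infty(\frac12,1)$ have integral one. Take $w(y,z)=a(y-z)b_0(y+z)$, whose support lies in $(0,\frac34)^2$. Changing variables to $y-z$ and $y+z$ shows that $T_w=0$ and $S_w=g*a''$. The function $a''$ satisfies the same conditions as $a$. So (\ref{key}) gives $\|g*a''\|+\|g*a''''\|\lesssim J$. Apply the inequality $\int F'^2\leq C\int(F^2+F''^2)$ on each interval $[j,j+1]$, $j\geq4$, multiply by $j^{\alpha+4}$ and sum. With $F=g*a''$ this gives
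\begin{equation}\label{odd}
  \|g*a'''\|\lesssim J.
\end{equation}

Next choose an even $b\in C_c^\infty(-\frac12,\frac12)$ with $b=1$ near zero and $\int v^2b(v)dv=0$. The function $a(v)=\int_{-\infty}^vxb(x)dx$ is even, lies in $C_c^\infty(-\frac12,\frac12)$ and has integral zero, so (\ref{odd}) applies to it. Take $w(y,z)=b(y+z)$. The same change of variables gives
\[
  T_w=-g*a''',\qquad S_w=g''*K,\qquad K(v)=\int_{|v|}^\infty b(x)dx-|v|b(v).
\]
The function $K$ is smooth away from zero, and equals a constant minus $2|v|$ near zero. Thus $K''=4(\rho-\delta_0)$ for some $\rho\in C_c^\infty(-\frac12,\frac12)$, and $S_w=4(g*\rho-g)$ on $[4,\infty)$. By (\ref{key}) and (\ref{odd}),
\[
  \|g-g*\rho\|\lesssim J.
\]
Finally $g*\rho=\frac12g_+*\rho$ on $[4,\infty)$. Combining the last bound with (\ref{low}) proves (\ref{goal}).
\end{proof}

\subsection{Proof of Theorem \ref{thm:rev}}
\begin{proof}
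Put $b=\epsilon/4$, and choose $\delta>0$ so that
\begin{equation}\label{choice}
  \frac{b+2\delta}{1-b}<\epsilon,\qquad\frac{2\delta}{b(1-b)}<\epsilon.
\end{equation}
Take $n$, $\Pi_0$, $\Pi_1$ and $A$ from Lemma \ref{lem:laws}.

\emph{Construction.} A block consists of $m=2n+2$ days. Draw $B\in\{0,1\}$ with $P(B=1)=b$, and then $(s_1,\dots,s_n)$ from $\Pi_B$. The volatilities of the block are
\[
  M,\ s_1,\ M,\ s_2,\ \dots,\ M,\ s_n,\ M,\ G^B,
\]
with positive constants $M$ and $G$ to be chosen in that order. Concatenate independent blocks and apply an independent shift, uniform on $\{0,\dots,m-1\}$. The resulting process is stationary and ergodic and has finitely many values.

Let $V$ be the indicator that day $T+1$ ends a block with $B=1$. Then $\Var\,V\geq(1-b)b/m$. We first bound $R_V^2(\G)=\Var(E[V|\G])/\Var\,V$ in two situations.

(a) Let $X$ be a statistic of the first $m-1$ days of a block, whose laws given $B=0$ and $B=1$ are within $2\delta$ in total variation. Suppose that, when day $T+1$ ends a block, the data generating $\G$ are functions of $X$ and of the price increments in earlier blocks. Put $\beta=P(B=1|X)$. Then $E\beta=b$ and $E\beta^2=bE[\beta|B=1]\leq b(b+2\delta)$. Revealing the shift, $X$ and the earlier blocks can only increase $E\{E[V|\G]^2\}$, so this quantity is at most $E\beta^2/m$. Thus
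\[
  R_V^2(\G)\leq\frac{b+2\delta}{1-b}.
\]

(b) Suppose that $\G$ determines the shift and, when day $T+1$ ends a block, provides a test of $B$ with both error probabilities below $2\delta$. The resulting guess of $V$ has mean squared error at most $2\delta/m$. Thus
\[
  1-R_V^2(\G)\leq\frac{2\delta}{b(1-b)}.
\]

For $G$ large, both $\F^c_T$ and $\F^D_T$ determine the shift. Indeed, by the law of large numbers, the past averages of $c_t^2$ or $D_t^2$ along a residue class modulo $m$ converge to a fixed multiple of the mean variance at that position in the block. The last position has the strictly largest mean.

\emph{Choice of $M$ for (i).} The closing returns of the even days $2,\dots,2n$ and the set $A$ give a test as in (b). To apply (a) to $\F^r_T$, let $X$ consist of the highs and lows of days $1,\dots,2n+1$ of the block, measured from its opening price. Let $l_0$ be that opening price, $l_i=L_{2i}$ for $1\leq i\leq n$, and $l_{n+1}$ the close of day $2n+1$. Define
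\[
  Z_i=M^{-1}\left(L_{2i+1}-l_i,\ H_{2i+1}-l_i,\ l_{i+1}-l_i\right),\qquad i=0,\dots,n.
\]
Then $X$ is a function of $(D_2,D_4,\dots,D_{2n},Z_0,\dots,Z_n)$. Moreover
\[
  Z_i=\left(\min W_{2i+1},\ \max W_{2i+1},\ W_{2i+1}(1)\right)+M^{-1}e_i,
\]
where $e_i$ depends only on the increments within the even days, and not on $M$. The Brownian triples are independent of each other, of $B$ and of the even days, and they have a density on $\R^3$.

Condition on the even days and use the continuity of translation in $L^1$. As $M\to\infty$, the law of $(D_2,\dots,D_{2n},Z_0,\dots,Z_n)$ given $B=j$ converges in total variation to the product of the law of these ranges under $\Pi_j$ and a law not depending on $j$. By Lemma \ref{lem:laws}, (a) applies for large $M$.

\emph{Choice of $M$ for (ii).} For every $M$, (a) applies to $\F^D_T$, with $X=(D_1,\dots,D_{2n+1})$. As $M\to0$, the differences $H_{2i+1}-H_{2i-1}$ converge almost surely to $c_{2i}$. They are $\F^r_T$-measurable by Lemma \ref{lem:recover}. The boundary of $A$ is Lebesgue null, so for small $M$ they give a test as in (b). Since $\F^D_T\subset\F^r_T$, (b) applies to $\F^r_T$.

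\emph{Choice of $G$.} Fix $M$. The bounds in (a) and (b) hold for all large $G$, and $\sigma_{T+1}^2/G^2\to V$ uniformly as $G\to\infty$. Conditional expectation is a contraction in $L^2$, so $R^2(\G)-R^2_V(\G)\to0$ uniformly in $\G$. The theorem follows from (\ref{choice}).
\end{proof}

\subsection{Proof of Proposition \ref{prop:ex}}
\begin{proof}
(i) The joint density is a product of MTP$_2$ functions.

(ii) A Gaussian density is MTP$_2$ if its precision matrix has nonpositive off-diagonal entries, and increasing transformations of the coordinates preserve the property. The covariance matrix of a block is a mixture of AR(1) correlation matrices, so it is positive definite. By continuity of matrix inversion, we may assume that $\nu$ has finite support and an atom at zero. Then
\[
  \sum_j\gamma(j)e^{ij\omega}=F(\cos\omega),\qquad F(z)=b_0+\sum_{k=1}^m\frac{b_k}{z_k-z},
\]
with all $b_k>0$ and $1<z_1<\dots<z_m$. Since $F'>0$, the function $F$ has $m$ simple zeros $w_k>1$, one to the right of each pole, and
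\[
  \frac1{F(z)}=\frac1{b_0}-\sum_{k=1}^m\frac1{F'(w_k)(w_k-z)}.
\]
The Fourier coefficients of $1/(w_k-\cos\omega)$ are positive. So the inverse of the covariance operator on $\ell^2(\mathbb Z)$ is $\Omega=b_0^{-1}\mathrm{Id}-B$, where $B$ has nonnegative entries and $\|B\|<b_0^{-1}$. For a block $I$ with complement $I'$, the precision matrix is $\Omega_{II}-B_{II'}(\Omega_{I'I'})^{-1}B_{I'I}$. The Neumann series shows that $(\Omega_{I'I'})^{-1}$ has nonnegative entries, which gives the required signs.
\end{proof}

\subsection{Proof of Corollary \ref{cor:loss}}
\begin{proof}
The first inequality holds because $\F^D_T\subset\F^r_T$. We prove the second.

(a) Here $\mathcal L(\G)=E\psi(Y)-E\psi(E[Y|\G])$. Apply Theorem \ref{thm:dom} and (\ref{convex}).

(b) The loss equals $\int(1\{a>\theta\}-1\{y>\theta\})(1\{y\leq\theta\}-\tau)d\theta$. The lower conditional $\tau$-quantile minimizes the expected integrand for all $\theta$ at once. With the monotone target $Y_\theta=\tau-1\{Y\leq\theta\}$, this gives
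\[
  \mathcal L(\G)=\int\left\{\tau P(Y>\theta)-E\left(E[Y_\theta|\G]\right)^+\right\}d\theta.
\]
Apply Theorem \ref{thm:dom} to each $Y_\theta$.

(c) Let $\tilde E$ denote expectation under $d\tilde P=Y\,dP/EY$. Minimizing a quadratic in $1/a$ gives
\[
  \mathcal L(\G)=1-E\left[\frac{E[Y|\G]^2}{E[Y^2|\G]}\right]=1-EY\cdot\tilde E\left[\frac1{\tilde E[Y|\G]}\right].
\]
Under $\tilde P$ the volatility, $\xi$ and $\{W_t\}_{t\leq T}$ remain independent, and the law of $\{W_t\}_{t\leq T}$ is unchanged. Every block containing day $T+l$ still has an MTP$_2$ density. So the proof of Theorem \ref{thm:dom}(i) applies under $\tilde P$, and the claim follows from the convexity of $1/x$.
\end{proof}

\subsection{Lemmas}
\begin{lem}\label{lem:recover}
In the Gaussian model with strictly stationary volatility, all differences among $\{L_t,H_t:t\leq T\}$ are $\F^r_T$-measurable.
\end{lem}
\begin{proof}
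The length of $r_t$ is $|r_t|=D_t+D_{t-1}$, so $\sum_{i=0}^{2j-1}(-1)^i|r_{t-i}|=D_t-D_{t-2j}$. By stationarity and Fatou's lemma, $\liminf_j\sigma_{t-2j}<\infty$ almost surely. Given the volatility, the $Q_{t-2j}$ are i.i.d.\ with zero in their support. Hence $\inf_jD_{t-2j}=0$ almost surely, and
\[
  D_t=\sup_{j\geq1}\sum_{i=0}^{2j-1}(-1)^i|r_{t-i}|.
\]
The ranges and the endpoints $H_t-L_{t-1}$ determine all the other differences.
\end{proof}

\begin{lem}\label{lem:day}
Let $\sigma>0$ be independent of $(N,Q)$, with $Q$ as in (\ref{S}). Let $m$ be nondecreasing on a set carrying the law of $\sigma$, with $E|m(\sigma)|<\infty$. Then
\[
  E\left(E[m(\sigma)|\sigma N]\right)^+\leq E\left(E[m(\sigma)|\sigma Q]\right)^+.
\]
The inequality is strict if $Q$ is the Brownian range and $E[m(\sigma)|\sigma N]$ takes both strict signs with positive probability.
\end{lem}
\begin{proof}
We follow \cite{Lehmann88}. If $E[m(\sigma)|\sigma N]$ does not take both signs, the left side is $(Em(\sigma))^+$ and Jensen's inequality applies. Otherwise $m(\sigma)$ also takes both signs, and there is $s_0>0$ with $m\leq0$ below $s_0$ and $m\geq0$ above it.

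Let $A=\{x:E[m(\sigma)|\sigma N=x]>0\}$. Neither $A$ nor its complement is Lebesgue null, so we can choose $c,d>0$ with
\[
  P(s_0N\in A)=P(s_0|N|>c)=P(s_0Q>d).
\]
For $s>s_0$, the Neyman--Pearson lemma and (\ref{S}) give $P(sN\in A)\leq P(s|N|>c)\leq P(sQ>d)$. For $s<s_0$ both inequalities are reversed. Multiply by $m(s)$ and integrate:
\[
  E\left(E[m(\sigma)|\sigma N]\right)^+=E[m(\sigma);\sigma N\in A]\leq E[m(\sigma);\sigma Q>d]\leq E\left(E[m(\sigma)|\sigma Q]\right)^+.
\]

For the Brownian range, define $c(x)$ by $P(|N|\leq c(x))=P(Q\leq x)$. By (\ref{S}), $c(x)/x$ is nondecreasing. It is positive and real analytic on $(0,\infty)$, and it tends to zero as $x\to0$. So it is strictly increasing, and (\ref{S}) is strict for $u\neq1$. Since $m(\sigma)$ takes both signs, $P(m(\sigma)\neq0,\sigma\neq s_0)>0$. The first inequality in the last display is therefore strict.
\end{proof}

\begin{lem}\label{lem:dens}
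Consider the Brownian model under $(T_\alpha)$.\\
(i) For $X=|N|$ or $Q$, the density $q_X$ of $\sigma X$ is bounded, and $x^{\alpha+1}q_X(x)\to C_\sigma EX^\alpha$ as $x\to\infty$.\\
(ii) The density $p$ of $c_0$ is positive and continuously differentiable on $\R$, and $g$ is smooth on $(0,\infty)$ with $g^{(j)}=E[f(\sigma)\varphi_\sigma^{(j)}]$.\\
(iii) $E|\varphi_\sigma^{(j)}(x)|\leq C_jx^{-\alpha-1-j}$ for $x>0$ and $j\geq0$.
\end{lem}
\begin{proof}
(i) We have $q_X(x)=E[X^{-1}p_\sigma(x/X)]$, and the limit follows by dominated convergence. Boundedness follows from $q_Q\leq\|p_\sigma\|_\infty EQ^{-1}$ and $q_{|N|}\leq E\sigma^{-1}$.

(ii) Differentiation under the expectation is justified by $E\sigma^{-2}<\infty$ for $p$, and by $\sup_s|\varphi_s^{(j)}(x)|\leq Cx^{-j-1}$ for $g$.

(iii) Use $p_\sigma(s)\leq Cs^{-\alpha-1}$ and substitute $u=x/s$. This gives the bound $Cx^{-\alpha-1-j}\int_0^\infty u^{\alpha+j}|\varphi^{(j)}(u)|du$.
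\end{proof}

\begin{lem}\label{lem:volterra}
Assume $(T_\alpha)$, and let $\xi_1,\xi_2$ be independent with density $2p1_{(0,\infty)}$. Let $w$ be smooth on $[0,\infty)^2$ and vanish when $\max(y,z)\geq3/4$. Then there is a bounded $\Psi$, vanishing outside $[0,1]^2$, with $E\Psi(y+\xi_1,z+\xi_2)=w(y,z)$ for all $y,z\geq0$.
\end{lem}
\begin{proof}
For bounded $\phi$ on $[0,1]$, Fubini's theorem gives
\[
  \int_y^12p(v-y)\phi(v)dv=\int_y^1\mathsf V\phi(v)dv,\qquad\text{where }\ \mathsf V\phi(y)=2p(0)\phi(y)+\int_y^12p'(v-y)\phi(v)dv.
\]
The operator $\mathsf V$ is a Volterra operator of the second kind with bounded kernel. By its Neumann series, its inverse is a multiple of the identity plus an integral operator with bounded kernel. On $[0,1]^2$, define $\Psi$ by applying $\mathsf V^{-1}$ in each variable to $\partial_y\partial_zw$. For $y,z\leq1$ the expectation in the statement is then $\int_y^1\int_z^1\partial_y\partial_zw=w(y,z)$. For other $y,z$ both sides vanish.
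\end{proof}

\begin{lem}\label{lem:laws}
In the Brownian model, for every $\delta>0$ there are an integer $n$, two finitely supported laws $\Pi_0,\Pi_1$ for $(\sigma_1,\dots,\sigma_n)$, and a finite union of boxes $A\subset\R^n$ with the following properties. The two laws of $(D_1,\dots,D_n)$ are at total variation distance less than $\delta$. The event $\{(c_1,\dots,c_n)\in A\}$ has probability less than $\delta$ under $\Pi_0$ and greater than $1-\delta$ under $\Pi_1$.
\end{lem}
\begin{proof}
Take any $p_\sigma$ satisfying $(T_4)$, and let $\delta'>0$. By Theorem \ref{thm:range}(i) and rescaling, there is a bounded centered $f$ with $I_D(f)\leq\delta'$ and $I_c(f)\geq1/\delta'$. Take $n>\|f\|_\infty^2$. Under $\Pi_0$ let the volatilities be i.i.d.\ with density $p_\sigma$, and under $\Pi_1$ let them be i.i.d.\ with density $(1+f/\sqrt n)p_\sigma$.

The chi-square divergence between the two laws of the ranges is $(1+I_D(f)/n)^n-1\leq e^{\delta'}-1$. The statistic $n^{-1/2}\sum_tE[f(\sigma_t)|c_t]$, with conditional expectations taken under $\Pi_0$, has mean $0$ under $\Pi_0$ and mean $I_c(f)$ under $\Pi_1$. Its variance is at most $2I_c(f)$ under both. By Chebyshev's inequality, the test with threshold $I_c(f)/2$ has error probabilities at most $8\delta'$. For small $\delta'$, this gives the stated bounds with $\delta/2$ in place of $\delta$, for a Borel set $A$.

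Dilation is continuous in $L^1$. So replacing each volatility by a sufficiently close finite-valued approximation changes the laws of the ranges and of the closing returns arbitrarily little in total variation. Finally, approximate $A$ in measure by a finite union of boxes.
\end{proof}

\end{document}
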